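# On the Stagnation Radius of Gradient Descent near Degenerate Population Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds based on stagnation sets require that gradient descent, once within distance $\delta$ of a population minimum, stays there. This has been derived from a local convexity assumption. We ask how far the iterates can move away without it. If a smooth risk grows like the $\kappa$-th power of the distance to the minimum, the classical answer is $O(\delta^{2/\kappa})$. We improve this to $O(\delta^{\min\{1,4/\kappa\}})$ and show that the new exponent is optimal. For isolated minima of analytic risks, the answer is $(1+o(1))\delta$, however degenerate the minimum. Deep linear networks attain the worst case: with $L$ layers and a low-rank target, the smallest radius that contains all trajectories is of exact order $\delta^{2/L}$. In particular, local essential convexity fails for these networks from depth three on. We also construct escapes that survive polynomially small gradient noise, including one to distance $\delta^{1/L}$ for ReLU networks.

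## I. Introduction

We consider a network with $L$ layers, parameters $\mathcal A=(A_1,\dots,A_L)\in\mathbb R^D$ and population risk $R$. A *population minimum* $\mu$ is a maximal connected set of local minimizers of $R$. Imaizumi and Schmidt-Hieber [1] bound the generalization gap of stochastic gradient descent (SGD) with Gaussian noise by arguing that the iterates stagnate in the $\delta$-neighborhood $\mathcal B_\delta(\mu)$. The network complexity term in their bound is proportional to $\delta$.

The radius plays two roles in that argument. It describes the set that the iterates enter, and also the set that they do not leave. This work separates the two roles:

*If gradient descent enters the $\delta$-neighborhood of a population minimum, how large a neighborhood is needed to contain it afterwards?*

### A. Background

In [1] the two radii are identified by assuming *local essential convexity*, that is, convexity of $R$ among parameters with the same projection $\Pi_\mu$ onto $\mu$. Writing $R_*$ for the value of $R$ on $\mu$, this implies

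$$\langle\nabla R(\mathcal A),\mathcal A-\Pi_\mu(\mathcal A)\rangle\ge R(\mathcal A)-R_*. \tag{1}$$

For the Euclidean projection, (1) prevents gradient flow from increasing the distance to $\mu$. Verifying the assumption for networks is left open in [1].

Without convexity, one can use that the risk decreases. The excess risk at entry is $O(\delta^2)$. If the excess risk dominates the $\kappa$-th power of the distance to $\mu$, the trajectory stays within distance $O(\delta^{2/\kappa})$. This is much larger than $\delta$ whenever $\kappa>2$, as happens for networks with redundant neurons.

### B. Summary of Results

The *stagnation radius* $\Delta(\delta)$ is the largest distance from $\mu$ that gradient flow reaches after starting in $\mathcal B_\delta(\mu)$. It also governs Gaussian SGD with decaying learning rates (Proposition 9).

**Theorem 1 (Informal Statement of Theorems 3 and 4).** *For a smooth risk with growth of order $\kappa$, we have $\Delta(\delta)\lesssim\delta^{\min\{1,4/\kappa\}}$. For an isolated minimum of an analytic risk, $\Delta(\delta)=(1+o(1))\delta$.*

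So convexity is unnecessary, up to a constant factor, for quartic growth and for isolated minima. Beyond these cases, the loss in the exponent is real.

**Theorem 2 (Informal Statement of Theorems 6 and 8).** *For linear networks with $L$ layers and a target of sufficiently low rank,*
$$\Delta(\delta)\asymp\delta^{2/L}.$$
*For ReLU networks, $\Delta(\delta)\gtrsim\delta^{1/L}$ can occur, and this escape is stable under noise.*

### C. Related Work and Comparison

Local minimizers of analytic functions are stable under gradient flow, by the length estimate of Łojasiewicz [2]; see Absil and Kurdyka [3], and [4] for discrete algorithms. This approach gives Hölder bounds, and it has been applied to overparametrized two-layer networks in [5]. Theorem 3 and Corollary 5 double the exponents in the classical bounds on distance and length, until they reach one.

Linear bounds are known under Polyak–Łojasiewicz-type conditions [6], [7]. For $C^2$ functions, that condition is locally equivalent to quadratic growth and forces the minimizers to form a manifold [8].

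The closest ancestor of Theorem 3 is the work of Liu et al. [9], who derive a version of (1) from quadratic growth by Taylor expansion. The cubic remainder in such an expansion would give the exponent $3/\kappa$. We remove the cubic term by using that the excess risk is nonnegative.

Theorem 4 combines two ideas from real analytic geometry. One is the study of the radial part of the gradient by curve selection, as in [10]. The other is the length bound of D'Acunto and Kurdyka [11].

Safran, Yehudai and Shamir [12] show that one-point convexity fails near minima of overparametrized shallow ReLU networks. Such a failure does not determine how far trajectories move. We are not aware of an earlier polynomial lower bound on the stagnation radius for any network.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_s$ for the spectral norm. Distances in [1] use an equivalent mixed norm, which does not affect any exponent. Set $A_{>\ell}=A_L\cdots A_{\ell+1}$ and $A_{<\ell}=A_{\ell-1}\cdots A_1$.

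Positive constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the risk, the architecture and the parameter space. They never depend on the small parameters $\delta$ and $\rho$.

## II. Setting

### A. Deep Neural Network

For $A_\ell\in\mathbb R^{h_\ell\times h_{\ell-1}}$, let
$$f(x;\mathcal A)=A_L\sigma(A_{L-1}\cdots\sigma(A_1x)\cdots),\qquad R(\mathcal A)=\tfrac12\mathbb E\|Y-f(X;\mathcal A)\|^2 .$$
The network is *linear* if $\sigma$ is the identity. For linear networks we take $\mathbb E[XX^\top]=I$ and $\mathbb E[Y\mid X]=MX$, where $q=\operatorname{rank}M\le\min_\ell h_\ell$. Then
$$R(\mathcal A)-R_*=\tfrac12\|A_L\cdots A_1-M\|^2 .$$

Our general results concern arbitrary functions $R:\mathbb R^D\to\mathbb R$ and a compact convex parameter space $\Theta$. In all examples, $\mu$ is the set of global minimizers and $\Theta$ is a sufficiently large ball around the origin.

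### B. Gaussian Stochastic Gradient Descent

As in [1], Gaussian SGD on the empirical risk $R_n$ is
$$\mathcal A_{t+1}=\mathcal A_t-\eta_t\nabla R_n(\mathcal A_t)+\eta_tm^{-1/2}U_{t+1}.$$
Given the past, $U_{t+1}$ is a centered Gaussian vector with uniformly bounded covariance. The learning rates decrease and satisfy $\eta_t\asymp t^{-\alpha}$ with $0<\alpha\le1$. Put $\varepsilon_n=\sup_\Theta\|\nabla R_n-\nabla R\|$.

Rescaling symmetries can make $\mu$ unbounded, so we follow the iterates only until they leave $\Theta$. A *trajectory* is a solution of the gradient flow $\dot{\mathcal A}=-\nabla R(\mathcal A)$.

## III. Key Notion and Assumption

Let $\mu$ be a closed set of local minimizers with common value $R_*$. Write
$$\bar R=R-R_*,\qquad \mathrm d(\mathcal A)=\operatorname{dist}(\mathcal A,\mu),\qquad \mathcal B_\delta(\mu)=\{\mathcal A\in\Theta:\mathrm d(\mathcal A)\le\delta\}.$$

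**Definition 1 (Stagnation Radius).** $\Delta(\delta)$ is the supremum of $\mathrm d(\mathcal A(s))$ over all $s\ge0$ and all trajectories $\mathcal A:[0,s]\to\Theta$ with $\mathcal A(0)\in\mathcal B_\delta(\mu)$.

**Assumption 1 (Growth of Order $\kappa$).** $R$ is of class $C^4$, and there are $c_0,\delta_0>0$ such that $\bar R\ge c_0\,\mathrm d^\kappa$ on $\mathcal B_{\delta_0}(\mu)$.

By the Łojasiewicz inequality, every closed population minimum of an analytic risk satisfies this for some $\kappa$.

The supremum in Definition 1 might be attained only by very sensitive trajectories. The next notion excludes this.

**Definition 2 (Robust Escape).** The risk has a *robust escape of order $\beta$* if the following holds for all small $\delta$. There are $\mathcal A^\delta\in\mathcal B_{\delta/2}(\mu)$ and $T\le C\delta^{-4}$ such that every continuous path $Z$ with
$$\Big\|Z(s)-\mathcal A^\delta+\int_0^s\nabla R(Z(u))\,du\Big\|\le c\delta\qquad(0\le s\le T)\tag{2}$$
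stays in the interior of $\Theta$ and satisfies $\mathrm d(Z(T))\ge c\delta^\beta$.

In particular, all trajectories from a ball of radius $c\delta$ escape, and $\Delta(\delta)\gtrsim\delta^\beta$.

## IV. Main Result

### A. General Loss Surfaces

**Theorem 3 (Stagnation Radius).** *Under Assumption 1, for all small $\delta$,*
$$\Delta(\delta)\le\max\{\delta,\,C\delta^{4/\kappa}\}.$$

If distance is measured from one fixed minimizer, the order of growth plays no role.

**Theorem 4 (A Single Minimizer).** *Let $R$ be analytic and let $p$ be any local minimizer. There are $C,\omega>0$, depending on $p$, such that for all small $\delta$, every trajectory with $\|\mathcal A(0)-p\|\le\delta$ has length at most $C\delta$ and satisfies*
$$\sup_{s\ge0}\|\mathcal A(s)-p\|\le\delta+C\delta^{1+\omega}.$$

The correction term is needed. For $R(x,y)=(y-x^2)^2+x^6$, we have $x\partial_xR+y\partial_yR=-x^4/2+6x^6$ on the curve $y=3x^2/2$. Hence no small ball around the origin is invariant.

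The results below show that Theorem 4 cannot hold uniformly in $p\in\mu$. The uniform statement for lengths is the following.

**Corollary 5 (Path Length).** *Let $R$ be analytic, let Assumption 1 hold, and suppose $\|\nabla R\|\ge c\bar R^{\theta}$ on $\mathcal B_{\delta_0}(\mu)$ with $\theta<1$. For small $\delta$, every trajectory in $\Theta$ that starts in $\mathcal B_\delta(\mu)$ has length at most $C(\delta+\delta^{4(1-\theta)})$.*

The classical estimate is $C\delta^{2(1-\theta)}$. The range of exponents that guarantee a linear path length thus extends from $\theta=1/2$ to $\theta\le3/4$.

### B. Deep Linear Networks

**Theorem 6 (Exact Order).** *Consider a linear network with $L\ge2$ and a target of rank $q$. For all small $\delta$:*

1. *$\Delta(\delta)\le C\delta^{2/L}$.*
2. *If $q=\min_\ell h_\ell$, then $\Delta(\delta)=\delta$.*
3. *If $h_0,h_L\ge q+2$ and all hidden widths are at least $q+3$, then $\Delta(\delta)\ge c\delta^{2/L}$. This distance is reached by a trajectory in the interior of $\Theta$.*

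These networks have growth of order $\kappa=2L$. Theorem 3 is therefore sharp for every even $\kappa\ge4$.

**Corollary 7 (Failure of Local Essential Convexity).** *In the setting of part 3 with $L\ge3$, for every $\delta>0$,*
$$\inf_{\mathcal B_\delta(\mu)\setminus\mu}\frac{\|\nabla R\|\,\mathrm d}{\bar R}=0 .$$
*Hence local essential convexity fails for every radius and for the projection in every norm. So does (1) with its right-hand side multiplied by any positive constant.*

### C. Examples of Robust Escape

**Theorem 8 (Robust Escape).**

*(a) For an integer $j\ge2$, the minimum of*
$$R(x,y,z)=x^2\big[(x-3z^j)^2+z^{2j-2}(y-z)^2\big]+y^{4j}$$
*is the $z$-axis. This risk has $\kappa=4j$, $\theta=1-1/(4j)$, and a robust escape of order $1/j$.*

*(b) The linear network with $L\ge6$, all widths equal to two and $M=0$ has a robust escape of order $1/2$.*

*(c) Let $X$ be uniform on $[0,1]^2$ and $Y=0$. The ReLU network with $L\ge2$, hidden widths three and one output has a robust escape of order $1/L$.*

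By (a), Theorem 3 and Corollary 5 are sharp even when $\mu$ is a straight line. The risk in (c) is not smooth, so Theorem 3 does not apply to it.

### D. Stagnation Probability

Start Gaussian SGD at iteration $\bar t$. Let $E_r$ be the event that it reaches a distance greater than $r$ from $\mu$ before leaving $\Theta$.

**Proposition 9.** *In parts 1 and 2, let $R$ be analytic, let Assumption 1 hold with $\delta_0$ sufficiently small, and let $n,\bar t\to\infty$ with $\varepsilon_n\to0$ in probability.*

1. *If $\Delta(\delta)<r\le\delta_0$, then $\mathbb P(E_r)\to0$ uniformly over starting points in $\mathcal B_\delta(\mu)$.*
2. *If the trajectory from the starting point exceeds distance $r$ while staying in the interior of $\Theta$, then $\mathbb P(E_r)\to1$.*
3. *In each case of Theorem 8, start at $\mathcal A^\delta$ and suppose $\eta_{\bar t},\varepsilon_n\le\delta^7$. Then $\mathbb P(E_{c\delta^\beta})\to1$ as $\delta\to0$, where $\beta$ is the order of the escape.*

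A non-escaping bound that holds for all entry points in $\mathcal B_\delta(\mu)$ must therefore use a radius of order $\Delta(\delta)$.

### E. Proof Outline

*Upper bound.* Every $C^4$ risk satisfies (1) up to an error of order $\delta^4$. The distance to the initial projection therefore decreases until the excess risk is $O(\delta^4)$. From then on, the growth condition controls the trajectory.

*Lower bound.* We place a subnetwork with weights of size $\rho$ next to an unused chain of neurons with weights one. The residual has size $\rho^L$ and rank one. The chain could cancel it through a change of size $\rho^{L/2}$ in the first and last layers, so $\mu$ is very close. The flow does not use the chain, and it raises the rank of the residual to two. A single chain cannot cancel such a residual, and the distance grows to order $\rho$.

## V. Conclusion

Local essential convexity can be dropped at isolated analytic minima and, at the cost of a constant factor, under quartic growth. At the singular minima of deep linear networks, both the assumption and its conclusion fail, and the exact price is the change from $\delta$ to $\delta^{2/L}$.

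Several questions remain open. Our constants are not explicit in the number of parameters. The trajectory in Theorem 6 lies in an invariant subspace, and we do not know whether its exponent is attained by a robust escape. Our robust network examples have a zero regression function. Finally, for widths between those of parts 2 and 3 of Theorem 6, we have not determined the exact order.

## VI. Proof of Theorem 3

**Lemma 10 (Convexity up to a Quartic Error).** *There is $C_1$ such that, for all $\mathcal A\in\Theta$ and $p\in\mu$ with $\|\mathcal A-p\|$ sufficiently small,*
$$\langle\nabla R(\mathcal A),\mathcal A-p\rangle\ge\bar R(\mathcal A)-C_1\|\mathcal A-p\|^4 .$$

*Proof.* Put $v=\mathcal A-p$ and $g(u)=\bar R(p+uv)$. The relevant points $p$ lie in a compact subset of $\mu$, and $\bar R\ge0$ on a neighborhood of that subset. Hence $g(2)\ge0$ for small $\|v\|$.

Since $g(0)=g'(0)=0$, Taylor's formula gives numbers $a,b$ such that, up to uniform errors $O(\|v\|^4)$,
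$$g(1)=a+b,\qquad g'(1)=2a+3b,\qquad g(2)=4a+8b .$$
Thus $g'(1)=g(1)+g(2)/4+O(\|v\|^4)\ge g(1)-C_1\|v\|^4$. ∎

*Proof of Theorem 3.* Consider a trajectory in $\Theta$ with $\|\mathcal A(0)-p\|\le\delta$ for some $p\in\mu$. Let $s_1\in[0,\infty]$ be the first time at which $\bar R\le C_1\delta^4$.

If $s<s_1$ and $\|\mathcal A(s)-p\|\le\delta$, Lemma 10 gives
$$\tfrac12\tfrac{d}{ds}\|\mathcal A(s)-p\|^2\le-\bar R(\mathcal A(s))+C_1\delta^4<0 .$$
So the trajectory stays within distance $\delta$ of $p$ up to time $s_1$.

After $s_1$, we have $\bar R\le C_1\delta^4$ by monotonicity. Assumption 1 then gives $\mathrm d\le(C_1\delta^4/c_0)^{1/\kappa}$ as long as $\mathrm d\le\delta_0$. For small $\delta$ this bound is below $\delta_0$, so by continuity it holds at all later times. ∎

## VII. Proof of Theorem 4

An analytic function restricted to a compact box is definable in the o-minimal structure of globally subanalytic sets. We use curve selection, definable choice, cell decomposition and Puiseux expansion in this structure [13]. The first lemma and its proof are due to D'Acunto and Kurdyka [11]. We include the argument to make the dependence on the radius explicit.

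**Lemma 11.** *Let $R$ be analytic. For $p$ in a fixed compact set and $r\le1$, every trajectory in the closed ball $B(p,r)$ has length at most $Cr$.*

*Proof.* For each value $v$ of $R$ on the ball, choose a minimizer $\gamma(v)$ of $\|\nabla R\|$ on $B(p,r)\cap R^{-1}(v)$, definably in $(p,r,v)$. Apart from finitely many points, the domain of $\gamma$ consists of at most $N$ intervals on which $\gamma$ is $C^1$ with monotone coordinates. Here $N$ does not depend on $(p,r)$. Hence $\int\|\gamma'\|\,dv\le2NDr$.

Differentiating $R(\gamma(v))=v$ gives $1\le\|\nabla R(\gamma(v))\|\,\|\gamma'(v)\|$. A nonconstant trajectory can be parametrized by the value $v$ of $R$. Its speed is then $1/\|\nabla R\|$, which is at most $\|\gamma'(v)\|$. Integrating proves the claim. ∎

**Lemma 12.** *Let $0$ be a local minimizer of an analytic $R$. There are $C,\omega>0$ such that, for small $x$,*
$$\langle\nabla R(x),x\rangle\ge-C\|x\|^{1+\omega}\|\nabla R(x)\| .$$

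*Proof.* Let $\psi(r)\in[0,1]$ be the smallest number with $\langle\nabla R(x),x\rangle\ge-\psi(r)\,r\,\|\nabla R(x)\|$ for all $\|x\|=r$. This function is subanalytic. By Puiseux expansion, it suffices to show that $\psi(r)\to0$ as $r\to0$.

Otherwise, for some $\epsilon>0$, the origin lies in the closure of
$$\{x:\langle\nabla R(x),x\rangle<-\epsilon\|x\|\|\nabla R(x)\|\}.$$
Curve selection gives an analytic arc $\gamma$ with $\gamma(0)=0$ that lies in this set for $u>0$. The unit vectors $\gamma/\|\gamma\|$ and $\gamma'/\|\gamma'\|$ have the same limit as $u\downarrow0$. Hence $(R\circ\gamma)'(u)<0$ for all small $u>0$, which contradicts local minimality. ∎

*Proof of Theorem 4.* Take $p=0$. Until the trajectory leaves $B(0,2\delta)$, Lemma 12 gives $\frac{d}{ds}\|\mathcal A\|\le C\delta^\omega\|\dot{\mathcal A}\|$. By Lemma 11, the length up to that time is at most $C\delta$. Therefore $\|\mathcal A(s)\|\le\delta+C\delta^{1+\omega}<2\delta$, and the trajectory never leaves the ball. ∎

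*Proof of Corollary 5.* Up to the time $s_1$ of Section VI, the trajectory stays in $B(p,\delta)$. This part has length $O(\delta)$ by Lemma 11. Afterwards it stays in $\mathcal B_{\delta_0}(\mu)$, and its remaining length is at most
$$\int_0^{C_1\delta^4}\frac{dv}{cv^\theta}\lesssim\delta^{4(1-\theta)} .\qquad∎$$

## VIII. Proof of Theorem 6

After orthogonal changes of the input and output coordinates, $M=\operatorname{diag}(\Lambda,0)$, where $\Lambda$ is a positive diagonal $q\times q$ matrix. Write $W=A_L\cdots A_1$.

### A. Upper Bound

**Lemma 13.** *Let $C_\ell:V_{\ell-1}\to V_\ell$ be linear maps between Euclidean spaces with $\|C_L\cdots C_1\|_s\le\rho^L$, where $\rho>0$. Then there are maps $C'_\ell$ with $\|C_\ell'-C_\ell\|_s\le\rho$ and $C_L'\cdots C_1'=0$.*

*Proof.* Put $P_0=I$ and $P_L=0$. For $1\le\ell<L$, let $P_\ell$ be the orthogonal projection onto the span of the left singular vectors of $C_\ell P_{\ell-1}$ with singular value above $\rho$. Then
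$$\|(I-P_\ell)C_\ell P_{\ell-1}\|_s\le\rho, \tag{3}$$
and $P_\ell=C_\ell P_{\ell-1}J_\ell$ for some $J_\ell$ with $\|J_\ell\|_s\le1/\rho$.

By induction, $P_{L-1}=C_{L-1}\cdots C_1J_1\cdots J_{L-1}$. Hence $\|C_LP_{L-1}\|_s\le\rho$, so (3) also holds for $\ell=L$. The map $C'_\ell=C_\ell-(I-P_\ell)C_\ell P_{\ell-1}$ sends the range of $P_{\ell-1}$ into the range of $P_\ell$. The product of these maps therefore vanishes. ∎

*Proof of parts 1 and 2.* Let $\mathcal A\in\Theta$ and suppose that $e=\|W-M\|$ is small and positive. Partition $W$ like $M$, so that $W_{11}$ has a bounded inverse. Let $\iota$ embed the first $q$ input coordinates, and let $\pi$ select the first $q$ output coordinates. For $0\le\ell\le L$, define
$$Q_\ell=A_\ell\cdots A_1\,\iota\,W_{11}^{-1}\,\pi\,A_{>\ell},$$
with $Q_\ell=0$ if $q=0$. These matrices are bounded and satisfy $Q_\ell^2=Q_\ell$ and $A_\ell Q_{\ell-1}=Q_\ell A_\ell$.

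Thus $A_\ell$ restricts to a map $C_\ell:\ker Q_{\ell-1}\to\ker Q_\ell$. The product of these restrictions is $O(e)$, because
$$W(I-Q_0)=\operatorname{diag}(0,\;W_{22}-W_{21}W_{11}^{-1}W_{12}). \tag{4}$$
Apply Lemma 13 and set $A'_\ell=A_\ell Q_{\ell-1}+C'_\ell(I-Q_{\ell-1})$. Then $\|\mathcal A'-\mathcal A\|\lesssim e^{1/L}$ and
$$A_L'\cdots A_1'=WQ_0=\begin{pmatrix}W_{11}\Lambda^{-1}&0\\W_{21}\Lambda^{-1}&I\end{pmatrix}M\begin{pmatrix}I&W_{11}^{-1}W_{12}\\0&I\end{pmatrix}.$$
The two outer factors are $I+O(e)$. Absorbing their inverses into $A'_L$ and $A'_1$ gives a point of $\mu$ at a further cost of $O(e)$. Hence $\mathrm d(\mathcal A)\lesssim e^{1/L}$. Assumption 1 holds with $\kappa=2L$, and Theorem 3 gives part 1.

If $q=\min_\ell h_\ell$, then $\operatorname{rank}W\le q$ and (4) vanishes. Only the last correction is needed, so $\kappa=2$ and $\Delta(\delta)\le\delta$. The reverse inequality follows by starting at distance exactly $\delta$. ∎

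### B. Lower Bound

*Proof of part 3.* The case $L=2$ follows from $\Delta(\delta)\ge\delta$. Let $L\ge3$.

**(i) A flow that raises the rank.** Let $H=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. Consider the gradient flow $B(\tau)$ of $F(B)=\frac12\|B_L\cdots B_1\|^2$ on $2\times2$ matrices, started at
$$B_1=B_L=H,\qquad B_2=e_1e_1^\top,\qquad B_\ell=I\quad(2<\ell<L).$$
The initial product is $aa^\top$ with $a=(2,1)^\top$. At $\tau=0$,
$$\tfrac{d}{d\tau}\det B_2=-(H^2e_1e_1^\top H^2)_{22}=-16 .$$
Fix a small $\tau_0>0$ for which all $B_\ell(\tau_0)$ are invertible.

**(ii) Embedding.** In every layer, reserve $q$ coordinates for the target and two for a *small block*. In every hidden layer, reserve one more coordinate, the *idle neuron*. Let $A_\ell$ act as $\Lambda^{1/L}$ on the target coordinates and as $\rho B_\ell$ on the small block. For $2\le\ell\le L-1$, connect the idle neurons with weight one. All other entries are zero, including the idle row of $A_1$ and the idle column of $A_L$.

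The residual $W-M$ equals $\rho^LB_L\cdots B_1$ on the small block and vanishes elsewhere. Hence
$$\nabla_{A_\ell}R=A_{>\ell}^\top(W-M)A_{<\ell}^\top$$
is supported on the small block, where it equals $\rho^{2L-1}\nabla_{B_\ell}F$. Inserting $B(\rho^{2L-2}s)$ therefore gives an exact trajectory $\mathcal A(s)$. It stays in the interior of $\Theta$ up to the time $T=\tau_0\rho^{2-2L}$.

**(iii) Distance at the start.** Put $\rho^{L/2}a^\top$ into the idle row of $A_1(0)$ and $-\rho^{L/2}a$ into the idle column of $A_L(0)$, both in the small-block coordinates. This cancels the residual, so
$$\mathrm d(\mathcal A(0))\le\sqrt{10}\,\rho^{L/2}. \tag{5}$$

**(iv) Distance at the end.** Let $\|\mathcal A'-\mathcal A(T)\|\le\epsilon\rho$ with $\epsilon\le1$. Augment both networks by a new input that feeds the first idle neuron with weight one, and by a new output that reads the last idle neuron with weight one. This adds one row and one column to each product, so it raises the rank by at most two.

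Put $k=q+3$. In each augmented layer of either network, $q+1$ rows are $O(1)$ and all others are $O(\rho)$. Every $k\times k$ minor contains at least two of the latter rows. By multilinearity, the minor is $O(\rho^2)$, and it differs between the two networks by $O(\epsilon\rho^2)$. By the Cauchy–Binet formula, the $k\times k$ minors of the two augmented products differ by $O(\epsilon\rho^{2L})$.

One such minor for $\mathcal A(T)$ equals
$$\pm\rho^{2L}\det\Lambda\prod_\ell\det B_\ell(\tau_0).$$
For a small constant $\epsilon$, the corresponding minor for $\mathcal A'$ is therefore nonzero. Hence $\operatorname{rank}(A'_L\cdots A'_1)\ge q+1$, and $\mathcal A'\notin\mu$.

We conclude that $\mathrm d(\mathcal A(T))\ge\epsilon\rho$. Choosing $\rho$ with $\sqrt{10}\,\rho^{L/2}=\delta$ completes the proof. ∎

*Proof of Corollary 7.* At $\mathcal A(0)$ we have $\bar R\asymp\rho^{2L}$ and $\|\nabla R\|\lesssim\rho^{2L-1}$. By (5), the ratio is $O(\rho^{L/2-1})$, which tends to zero. On the other hand, all norms on $\mathbb R^D$ are equivalent. So (1), for any norm and with any positive constant, would bound the ratio from below. ∎

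## IX. Proof of Theorem 8

In (a) and (b), a few fast coordinates could reach $\mu$ by a very short move, but a barrier holds them back while the other coordinates drift away.

**Lemma 14.** *Let $F$ be a polynomial in $(\xi,\zeta)$, let $j\ge2$, and suppose $\mu=\{\bar R=0\}$. Let $S_\rho$ multiply $\xi$ by $\rho^j$, multiply the coordinates $\zeta_i$ with $i\in I$ by $\rho$, and fix the others. Assume $\bar R\circ S_\rho=\rho^{4j}F$. Suppose that a point $(\xi_0,\zeta_0)$ and a polynomial $\phi(\zeta)$ satisfy:*

1. *$F(\cdot,\zeta_0)$ has a nondegenerate local minimum at $\xi_0$, and it also has a zero;*
2. *for $\zeta$ near $\zeta_0$ and arbitrary $\xi$, the equation $F(\xi,\zeta)=0$ implies $\phi(\zeta)=0$;*
3. *$b:=\sum_{i\in I}\partial_i\phi(\zeta_0)\,\partial_iF(\xi_0,\zeta_0)\ne0$.*

*Then $R$ has a robust escape of order $1/j$.*

*Proof.* Put $\mathcal A^\delta=S_\rho(\xi_0,\zeta_0)$. By condition 1, its distance to $\mu$ is at most $C\rho^j=:\delta/2$.

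Consider a path satisfying (2) with right-hand side $\epsilon\rho^j$. In the time scale $\tau=\rho^{4j-2}s$, we can write $S_\rho^{-1}Z=w+e$, where
$$w(0)=(\xi_0,\zeta_0),\qquad w'=-\rho^2S_\rho^{-2}\nabla F(w+e),$$
and $\|e\|\le\epsilon$, $\|e_\zeta\|\le\epsilon\rho^{j-1}$.

Choose a small $r>0$ with $\langle\nabla_\xi F(\xi,\zeta_0),\xi-\xi_0\rangle>0$ on the sphere $\|\xi-\xi_0\|=r$. Then choose $\epsilon\le r$ such that this inequality persists when the argument of $\nabla_\xi F$ moves by at most $2\epsilon$.

While $w$ is bounded, the speed of $w_\zeta$ is bounded uniformly in $\rho$. So there is a constant $\tau_0>0$ such that on $[0,\tau_0]$, the component $w_\zeta$ moves by at most $\epsilon$ and $w_\xi$ cannot cross the sphere.

If $r$ and $\rho$ are small enough, continuity gives
$$\big|\tfrac{d}{d\tau}\phi(w_\zeta)+b\big|\le|b|/2\qquad(0\le\tau\le\tau_0),$$
since the coordinates outside $I$ contribute $O(\rho^2)$. Conditions 1 and 2 give $\phi(\zeta_0)=0$. Hence $|\phi(w_\zeta+e_\zeta)|\ge|b|\tau_0/4$ at time $\tau_0$, for small $\rho$.

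By condition 2, reaching a zero of $F$ now requires changing $\zeta$ by at least a constant. Thus $\mathrm d(Z(T))\gtrsim\rho\asymp\delta^{1/j}$ at the time $T=\tau_0\rho^{2-4j}\lesssim\delta^{-4}$. ∎

*Proof of (a).* The polynomial $(x-3z^j)^2+z^{2j-2}(y-z)^2+y^{2j}$ vanishes only at the origin. It is homogeneous of degree $2j$ for the weights $(j,1,1)$, so it is at least $cx^2$. Distinguishing whether $y^{2j}\le cx^2/2$ gives
$$R\gtrsim x^4+y^{4j}.$$
Hence $\mu$ is the $z$-axis and $\kappa=4j$.

To find $\theta$, first suppose $|x|\le c'|z|^j$ and $|y|\le c'|z|$ for a small constant $c'$. Direct differentiation gives $x\partial_xR+y\partial_yR\ge R$. In the remaining region we have $|z|\lesssim R^{1/(4j)}$, and we use Euler's identity
$$jx\partial_xR+y\partial_yR+z\partial_zR=4jR.$$
In both cases, $R\lesssim R^{1/(4j)}\|\nabla R\|$ on $\Theta$.

Finally, apply Lemma 14 with $F=R$, $\xi=x$, $\zeta=(y,z)$, both coordinates of $\zeta$ in $I$, $\zeta_0=(0,1)$ and $\phi=y$. The function $F(x,0,1)$ vanishes at zero and has derivative $2x(x-2)(2x-5)$. So $\xi_0=5/2$ is a nondegenerate local minimizer, and $b=-25/2$. ∎

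*Proof of (b).* Let $P=\operatorname{diag}(1,\rho)$ and $Q=\operatorname{diag}(\rho,1)$. Put
$$(A_1,\dots,A_6)=(PB_1,\;QB_2Q,\;B_3P,\;PB_4,\;QB_5Q,\;B_6P),$$
and $A_\ell=B_\ell$ for $\ell>6$. Since $PQ=\rho I$, we have $\bar R=\rho^8F$ with $F=\frac12\|B_L\cdots B_1\|^2$. The upper left entries $x$ of $B_2$ and $y$ of $B_5$ have scale $\rho^2$. All other entries have scale $\rho$ or $1$.

Take $j=2$ and $\xi=(x,y)$. Define $\zeta_0$ by
$$B_2=\begin{pmatrix}x&1\\5/2&1\end{pmatrix},\qquad B_4=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B_5=\begin{pmatrix}y&5/2\\1&1\end{pmatrix},$$
with identity matrices in the other layers. Then
$$2F=(xy-25/4)^2+(x-5/2)^2+(y-5/2)^2 .$$
This vanishes at $(5/2,5/2)$. The point $\xi_0=(-2,-2)$ is critical, and the Hessian of $F$ there has diagonal entries $5$ and off-diagonal entries $7/4$. So condition 1 holds.

Let $\phi=(B_5B_4B_3B_2)_{22}$, which involves neither $x$ nor $y$. The remaining layers are invertible near $\zeta_0$, so condition 2 holds.

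For condition 3, put $u=(-2,1)^\top$ and $v=(5/2,1)^\top$. The product at the base point is $O=uu^\top-vv^\top$, with $Ou=(0,9)^\top$ and $v^\top Ov=-585/16$. Six entries of scale $\rho$ have $\partial_i\phi\ne0$:

| Entry | Derivative of the product | $\partial_i\phi\;\partial_iF$ |
|---|---|---|
| $(B_2)_{12}$ | $ue_2^\top$ | $9$ |
| $(B_3)_{12}$ | $uv^\top$ | $9$ |
| $(B_3)_{22}$ | $-vv^\top$ | $-585/16$ |
| $(B_4)_{21}$ | $vu^\top$ | $9$ |
| $(B_4)_{22}$ | $vv^\top$ | $-585/16$ |
| $(B_5)_{21}$ | $e_2u^\top$ | $9$ |

Thus $b=-297/8\neq0$, and Lemma 14 applies. ∎

*Proof of (c).* Start from $B_1=\dots=B_{L-1}=H$, with $H$ as in Section VIII, and $B_L=(1,0)H^{1-L}$. Write $w=B_L\cdots B_1$ and $\Sigma=\mathbb E[XX^\top]$. Along the gradient flow of $F=\frac12w\Sigma w^\top$,
$$w'=-w\Sigma\sum_\ell\|B_{>\ell}\|^2B_{<\ell}^\top B_{<\ell}.$$
Initially $w=(1,0)$ and the vector $w\Sigma$ is positive. The sum has nonnegative entries and a positive diagonal. Hence $w_2'(0)<0$. Fix $\tau_0>0$ such that $w_2(\tau_0)<0$ and all entries of $B_1,\dots,B_{L-1}$ stay above $1/2$ on $[0,\tau_0]$.

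With $\mathbf 1^\top=(1,1)$, define $\mathcal A^\delta$ by
$$A_1=\begin{pmatrix}\rho B_1\\-\rho^L\mathbf 1^\top\end{pmatrix},\qquad A_\ell=\begin{pmatrix}\rho B_\ell&0\\-\rho^L\mathbf 1^\top&1\end{pmatrix}\ (1<\ell<L),\qquad A_L=(\rho B_L\;\;{-1}).$$
Replace the block $-\rho^L\mathbf 1^\top$ by $(\rho^L,0)$ in the first layer and by zero in the other layers. The output becomes $\rho^Lx_1-\rho^Lx_1=0$. Hence $\mathrm d(\mathcal A^\delta)\le C\rho^L=:\delta/2$.

As long as the hidden blocks $\rho B_\ell$ remain positive and the blocks $-\rho^L\mathbf 1^\top$ remain negative, the third neuron of each hidden layer outputs zero. The risk then equals $\rho^{2L}F(B)$ and depends on no other entry.

Consider a path satisfying (2) with right-hand side $\rho^L/2$. The other entries move by at most $\rho^L/2$. By Gronwall's inequality, the small blocks follow $\rho B(\rho^{2L-2}s)$ up to $O(\rho^L)$. The sign conditions thus persist until $T=\tau_0\rho^{2-2L}\lesssim\delta^{-2}$.

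The endpoint is within $O(\rho^L)$ of the network $\mathcal A^\circ$ obtained from the display by inserting $B(\tau_0)$ and replacing each $-\rho^L\mathbf 1^\top$ by zero. It remains to show $\mathrm d(\mathcal A^\circ)\gtrsim\rho$.

Take any network within $\epsilon\rho$ of $\mathcal A^\circ$ and evaluate it at $x=e_2$. Let $u_\ell\in\mathbb R^2$ and $a_\ell\ge0$ be the outputs of the first two neurons and of the third neuron in hidden layer $\ell$, with $u_0=e_2$.

- If $a_\ell\le\|u_\ell\|$ for all $\ell$, then $u_\ell=\rho B_\ell u_{\ell-1}+O(\epsilon\rho\|u_{\ell-1}\|)$. The output is at most $\rho^L(w_2(\tau_0)+O(\epsilon))$, which is negative for small $\epsilon$.
- If $a_\ell>\|u_\ell\|$ for some $\ell$, then for small $\rho$ the next hidden layer satisfies $a_{\ell+1}\ge a_\ell/2>\|u_{\ell+1}\|$. The inequality persists to the last hidden layer, and the output is at most $-a_{L-1}/2<0$.

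In both cases the risk is positive, by continuity in $x$. Hence $\mathrm d(\mathcal A^\circ)\ge\epsilon\rho$. ∎

## X. Additional Results

*Proof of Proposition 9.* We use the standard comparison of stochastic approximation with its mean flow [14]. Let $Z$ interpolate the iterates linearly, with step $t$ taking time $\eta_t$, until the path leaves $\Theta$. Call
$$Z(s')-Z(s)+\int_s^{s'}\nabla R(Z(u))\,du$$
the *defect* on $[s,s']$.

Let $N$ be the supremum of $\|\sum_{i=t}^{t'}\eta_iU_{i+1}\|$ over $\bar t\le t\le t'$ with $\sum_{i=t}^{t'}\eta_i\le3$. Since $\nabla R$ is Lipschitz on $\Theta$, the defect on every interval of length at most one is $O(\varepsilon_n+\eta_{\bar t}+N)$. For fixed $t$, the sums form a martingale with conditionally Gaussian increments and total variance $O(\eta_t)$. The exponential maximal inequality gives
$$\mathbb P(N>\epsilon)\le2D\sum_{t\ge\bar t}\exp(-c\epsilon^2/\eta_t)\longrightarrow0 .$$
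So the defects on unit intervals tend to zero uniformly, in probability. Part 2 follows from Gronwall's inequality and $\sum_t\eta_t=\infty$.

For part 1, it suffices to show that paths in $\Theta$ from $\mathcal B_\delta(\mu)$ with sufficiently small defects never reach distance $r$. Suppose that paths $Z_i$ with defects tending to zero first reach this distance at times $T_i$. By Arzelà–Ascoli, their restrictions to intervals of bounded length have subsequences converging to trajectories in $\mathcal B_r(\mu)$. A bounded subsequence of $(T_i)$ would contradict $\Delta(\delta)<r$. Hence $T_i\to\infty$.

Put $v=c_0r^\kappa/4$. By the Łojasiewicz gradient inequality, $\|\nabla R\|\ge g>0$ on $\mathcal B_r(\mu)\cap\{\bar R\ge v\}$. The same compactness argument shows that, for large $i$ and all $s\le T_i-1$,
$$\bar R(Z_i(s+1))\le\max\{2v,\;\bar R(Z_i(s))-g^2/2\}.$$
It also shows that $\bar R$ rises by at most $v$ on shorter intervals. Since $T_i\to\infty$, eventually $\bar R(Z_i(T_i))\le3v<c_0r^\kappa$. This contradicts Assumption 1.

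For part 3, the proofs in Section IX show that, while (2) holds, the path stays inside a region on which $R$ agrees with a fixed polynomial. Stop the path when it leaves that region. By Doob's inequality, the expected maximum of the left-hand side of (2) is
$$O\big(\sqrt{T\eta_{\bar t}}+T\eta_{\bar t}+T\varepsilon_n\big)=O(\delta^{3/2}).$$
The largest single step obeys the same bound. Thus, with probability tending to one, (2) holds up to time $T$ and an iterate reaches distance at least $c\delta^\beta$. ∎
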